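\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\title{Continuous Scott--Suppes representations\\ on arbitrary topological spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Scott--Suppes representation of a semiorder is a function $u$ with $x\prec y\Leftrightarrow u(x)+1<u(y)$. Estevan gave a criterion for the existence of a continuous one when the semiorder is bounded and the topology is compatible with its main trace. We give necessary and sufficient conditions for every representable semiorder on every topological space. They yield Debreu's Open Gap Lemma with a threshold for arbitrary subsets of $\R$, both when all gaps must become open and when closed gaps are allowed. For compatible topologies with a continuous main trace, we also compute the infimum, over all representations, of the size of the largest jump. It is always $0$ or $1/k$ for a positive integer $k$, and all these values occur. This characterizes $\epsilon$-continuity in that setting.
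\end{abstract}

\section{Introduction}

Debreu's Open Gap Lemma \cite{De} turns a utility function for a continuous total preorder into a continuous one. For a semiorder the change of scale must also respect a constant threshold, and a suitable change need not exist. We determine when it does.

Semiorders were brought into utility theory by Luce \cite{Lu} as a model of intransitive indifference. A \emph{semiorder} on a nonempty set $X$ is an asymmetric relation $\prec$ such that
\[
x\prec y,\ z\prec w\ \Rightarrow\ x\prec w\text{ or }z\prec y,
\qquad
x\prec y\prec z\ \Rightarrow\ x\prec w\text{ or }w\prec z
\]
for all $x,y,z,w$. We write $y\precsim x$ if $x\prec y$ fails, and $x\sim y$ if $x\precsim y\precsim x$. An \emph{SS-representation}, after Scott and Suppes \cite{SS}, is a function $u\colon X\to\R$ with $x\prec y\Leftrightarrow u(x)+1<u(y)$. Its existence was characterized by Candeal and Indur\'ain \cite{CI}; see also Bouyssou and Pirlot \cite{BP}. We therefore assume that one exists and ask for a continuous one.

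The \emph{main trace} is the total preorder given by $x\precsim^0y$ if $z\prec x\Rightarrow z\prec y$ and $y\prec z\Rightarrow x\prec z$ for all $z$. A topology $\tau$ is \emph{compatible} \cite{BEGI} if trace-equivalent points belong to the same open sets. The semiorder, or its trace, is \emph{$\tau$-continuous} if its strict upper and lower sections are open.

A \emph{gap} of $S\subseteq\R$ is a maximal nondegenerate interval that misses $S$ and has a lower and an upper bound in $S$.

\begin{lemma}[Open Gap Lemma \cite{De}]
Every $S\subseteq\R$ has an image under a strictly increasing real function in which all gaps are open.
\end{lemma}

Necessary conditions for a continuous SS-representation were found in \cite{EGI,Es1}. The closest earlier result is Estevan's \cite[Theorem 3.9]{Es2}. It states that certain conditions on nets suffice, provided that $\tau$ is compatible, the trace is $\tau$-continuous, and the semiorder is \emph{bounded}, that is, has no infinite $\prec$-monotone sequence. An extension to unbounded semiorders, under the same topological assumptions, is stated there without proof \cite[Corollary 3.10]{Es2}. Bosi and Estevan \cite{BE} treat arbitrary spaces, but for interval orders represented by two functions, where the threshold need not be constant.

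Our results are the following.
\begin{enumerate}
\item Theorem~\ref{main} characterizes the SS-representable semiorders that have a continuous SS-representation. It assumes neither boundedness, nor compatibility, nor continuity of the trace.
\item Corollary~\ref{gap} is an Open Gap Lemma with a threshold for all subsets of $\R$. The version in \cite{Es2} concerns bounded sets and allows closed gaps. We also treat Debreu's original conclusion.
\item Under the topological assumptions of \cite{Es2}, Theorem~\ref{jump} gives the exact infimum of the size of the largest jump. In \cite[Theorem 3.7]{Es2} a sufficient condition is given for this infimum to vanish in the bounded case.
\end{enumerate}

Some ingredients come from earlier work. That a discontinuity constrains its integer translates is the central idea of \cite{Es1,Es2}. Transporting a scale from one unit band to the next, and the countability of the set of noses, appear in the order-theoretic work \cite{BP}. Summing countably many almost representations is a standard device, used for instance in \cite{BE}. Our main tool is a directed graph on cuts and trace classes, along which continuous functions can be transported indefinitely.

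\medskip
\emph{Plan of the paper.} Section~\ref{nec} introduces the graph and the necessary conditions. Section~\ref{suf} proves their sufficiency and derives the gap lemma. Section~\ref{quant} deals with the size of unavoidable jumps.

\section{Necessary conditions for continuous SS-representability}\label{nec}

Fix a semiorder $\prec$ on a topological space $(X,\tau)$ and a total preorder $\le$ on $X$ such that
\[
x'\le x\prec y\le y'\ \Rightarrow\ x'\prec y'.
\]
Write $<$ for its strict part, $\equiv$ for its equivalence, and $[x]$ for the \emph{class} of $x$. Note that $x\prec y$ implies $x<y$. A \emph{representation} of $(\prec,\le)$ is an SS-representation $u$ with $x<y\Rightarrow u(x)<u(y)$. It need not be constant on classes.

The principal case is that of the main trace. There every SS-representation is a representation, because $u(y)\le u(x)$ implies $y\precsim^0x$. For the gap lemma we shall use the usual order of $\R$.

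\emph{We assume throughout that $(\prec,\le)$ has a representation $u_0$.} Evaluating it at one chosen point of each class, we take $u_0$ constant on classes.

A \emph{cut} is a down-set of $(X,\le)$. The cuts $\emptyset$ and $X$ are \emph{trivial}. Put $x^-=\{z:z<x\}$ and $x^+=\{z:z\le x\}$. Let $\Sigma$ be the disjoint union of the set of cuts and the set of classes, and call its elements \emph{sites}. It is totally ordered: cuts are ordered by inclusion, classes by $\le$, and $[x]<D$ or $D<[x]$ according as $x\in D$ or $x\notin D$. In comparisons with sites we write $x$ for $[x]$.

If $s<t$ are sites, there is a point $x$ with $s\le x\le t$. In particular, an infinite interval of $\Sigma$ contains infinitely many classes.

The next relation expresses that $t$ can be placed one unit above $s$.

\begin{definition}
Write $s\to t$, and call $t$ a \emph{successor} of $s$ and $s$ a \emph{predecessor} of $t$, if for all $x,y\in X$
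\begin{align}
x\le s\text{ and }t\le y\ &\Rightarrow\ x\prec y,\tag{A1}\\
s\le x\text{ and }y\le t\ &\Rightarrow\ y\precsim x.\tag{A2}
\end{align}
\end{definition}

Reversing $\prec$ and $\le$, and replacing cuts by their complements, reverses all arrows. This is the duality used below. Each trivial cut is its own successor. Taking $x=y$ in (A1) shows that, when $s\to t$,
\begin{equation}\label{advance}
x\le s\ \Rightarrow\ x<t,\qquad t\le x\ \Rightarrow\ s<x.
\end{equation}

\begin{lemma}\label{arrows}
\begin{enumerate}
\item[(a)] The only successor of $[x]$ is the cut $\{y:y\precsim x\}$. The successors of a cut $D$ are the sites $t$ with $\alpha(D)\le t\le\beta(D)$, where
\[
\alpha(D)=\{y: y\precsim x\text{ for some }x\in D\},\qquad
\beta(D)=\{y:\{x:x\prec y\}\subseteq D\}.
\]
These are cuts, $\alpha(D)\subseteq\beta(D)$, and $y\in\beta(D)\setminus\alpha(D)$ if and only if $\{x:x\prec y\}=D$.
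\item[(b)] If $s<s'$, $s\to t$ and $s'\to t'$, then $t\le t'$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $s=[x]$, (A1) and (A2) say that $y<t$ whenever $y\precsim x$, and $t<y$ whenever $x\prec y$. For $s=D$ they say that $\alpha(D)\le t$ and $t\le\beta(D)$. If $y\precsim x\in D$ and $z\prec y$, then $z<x$, so $z\in D$. Hence $\alpha(D)\subseteq\beta(D)$. The other assertions follow from the definitions.

(b) Otherwise choose $x,y$ with $s\le x\le s'$ and $t'\le y\le t$. Then (A1) for $s'\to t'$ contradicts (A2) for $s\to t$.
\end{proof}

We now bring in the topology. A \emph{separator} of a site $s$ is a continuous $h\colon X\to[0,1]$ with $h(x)=0$ for $x<s$ and $h(x)=1$ for $x>s$. A cut has a separator exactly when it is clopen. A class has one exactly when the points below it are completely separated from those above it.

Fix a set $F$ of sites of one of the following two kinds:
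\begin{itemize}
\item the set of all sites that have a separator;
\item any set of clopen cuts that contains $\emptyset$ and $X$.
\end{itemize}
The first choice serves for continuous representability. The second will let us prescribe where gaps may occur.

\begin{definition}
Let $R_0=\Sigma\setminus F$ and
\[
R_{n+1}=R_0\cup\{s: s\text{ has finitely many successors, all in }R_n\}.
\]
The sites in the increasing union $\bigcup_nR_n$ are \emph{right-blocked}. \emph{Left-blocked} sites are defined in the same way with predecessors. A site is \emph{live} if it is neither right-blocked nor left-blocked.
\end{definition}

Thus being blocked is always witnessed by finitely many sites. Live sites belong to $F$, and the trivial cuts are live.

\begin{lemma}\label{live}
A live site with finitely many successors has a live successor.
\end{lemma}

\begin{proof}
Let $s$ be such a site. Some successor $t$ is not right-blocked, and so $t\in F$. If $t$ were left-blocked, all its predecessors would be left-blocked, including $s$.
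\end{proof}

Points $x<y$ are \emph{consecutive} if no point lies strictly between them. A pair $(x,y)$ with $x\prec y$ is a \emph{nose} (cf.\ \cite{BP}) if no $x'>x$ satisfies $x'\prec y$ and no $y'<y$ satisfies $x\prec y'$. Our conditions are:
\begin{itemize}
\item[(C1)] If $x<y$, then $\{z:z\le y\}$ is a neighbourhood of $x$, and $\{z:z\ge x\}$ is a neighbourhood of $y$.
\item[(C2)] Every cut with infinitely many successors, or with infinitely many predecessors, is live.
\item[(C3)] If $x<y$ are consecutive, some live site $s$ has a separator $h$ with $h(x')<h(y')$ for all $x'\equiv x$ and $y'\equiv y$.
\item[(C4)] If $(x,y)$ is a nose, there are live sites $s\to t$, with respective separators $h,k$, such that $h(x')<k(y')$ for all $x'\equiv x$ and $y'\equiv y$.
\end{itemize}

\begin{remark}\label{three}
Each of (C3) and (C4) offers only three possibilities. In (C3) we have $h(x)<1$ and $h(y)>0$, so $s$ is $[x]$, $x^+$ or $[y]$. In (C4) we likewise have $x\le s$ and $t\le y$. By (A1) and the definition of a nose, $s\in\{[x],x^+\}$ and $t\in\{y^-,[y]\}$. No arrow joins two classes, so the arrow is one of
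\[
[x]\to y^-,\qquad x^+\to y^-,\qquad x^+\to[y].
\]
For every nose, all three satisfy (A1) and (A2).
\end{remark}

Given a representation $u$, associate with each cut $D$ and each class $E$ the open intervals
\[
I(D)=\bigl(\sup u(D),\ \inf u(X\setminus D)\bigr),\qquad
I(E)=\bigl(\inf u(E),\ \sup u(E)\bigr).
\]
A site $s$ is \emph{thick} for $u$ if it is a trivial cut or $I(s)\ne\emptyset$. If $u$ is continuous, every thick site has a separator. For a trivial cut this is a constant. Otherwise $I(s)=(a,b)$ is bounded, and we take
\begin{equation}\label{clamp}
h=\max\Bigl\{0,\min\Bigl\{1,\frac{u-a}{b-a}\Bigr\}\Bigr\}.
\end{equation}

\begin{lemma}\label{thick}
If all thick sites of a representation $u$ belong to $F$, they are all live.
\end{lemma}

\begin{proof}
We show that a thick site $s$ with finitely many successors has a thick successor. Induction then shows that no thick site lies in any $R_n$, and duality finishes the proof. We may assume that $s$ is not a trivial cut.

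Let $\theta\in I(s)$. Every $x\le s$ is equivalent to a point where $u<\theta$, and every $x\ge s$ is equivalent to a point where $u>\theta$. It follows that $s\to t$ whenever $\theta+1\in I(t)$, and that $s\to[z]$ whenever $u(z)=\theta+1$.

Hence only finitely many classes have a value in $I(s)+1$, and all of them are successors of $s$. If one is thick, we are done. Otherwise $u(X)\cap(I(s)+1)$ is finite, and we can choose $\theta\in I(s)$ with $\theta+1$ outside the closure of $u(X)$. If some class $t$ has values on both sides of $\theta+1$, then $\theta+1\in I(t)$. If none does, $t=\{u<\theta+1\}$ is a cut and again $\theta+1\in I(t)$. In both cases $t$ is a thick successor.
\end{proof}

\begin{proposition}\label{necessity}
If $(\prec,\le)$ has a continuous representation $u$ whose thick sites belong to $F$, then (C1)--(C4) hold.
\end{proposition}

\begin{proof}
Thick sites are live by Lemma~\ref{thick}. We use the separators \eqref{clamp}.

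(C1) The open set $\{u<u(y)\}$ contains $x$ and lies in $\{z:z\le y\}$. The other half is dual.

(C2) If $D$ has infinitely many successors, there are $y<y'$ with $\{x:x\prec y\}=D=\{x:x\prec y'\}$. Then $I(D)\supseteq(u(y)-1,u(y')-1)$, so $D$ is thick. The case of predecessors is dual.

For the last two conditions put $p=\sup u([x])$ and $q=\inf u([y])$.

(C3) Here $p\le q$. If $p<q$, use the thick cut $x^+$. If $p=q$, the two bounds are not both attained. If $p$ is not attained, then $[x]$ is thick, and its separator is less than $1$ on $[x]$ and equal to $1$ on $[y]$. If $q$ is not attained, use $[y]$.

(C4) Here $p+1\le q$, and the definition of a nose gives
\[
I(x^+)\supseteq\bigl(p,\ \sup u([y])-1\bigr),\qquad
I(y^-)\supseteq\bigl(\inf u([x])+1,\ q\bigr).
\]
If $p+1<q$, both cuts are thick and we use $x^+\to y^-$. If $p+1=q$, the bounds $p,q$ are not both attained. If $p$ is not attained, then $[x]$ and $y^-$ are thick, and we use $[x]\to y^-$: the first separator is less than $1$ on $[x]$ and the second equals $1$ on $[y]$. If $q$ is not attained, use $x^+\to[y]$.
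\end{proof}

\section{Debreu's Open Gap Lemma for arbitrary semiorders: continuous SS-representability}\label{suf}

Until the end of the proof of Theorem~\ref{main}, assume (C1)--(C4).

We first split $X$ into pieces. The \emph{components} of $X$ are the connected components of the graph of $\sim$. Let $d$ be the graph distance on a component. Since $x\sim y$ means $|u_0(x)-u_0(y)|\le1$, components are $\le$-convex, and values of $u_0$ in different components differ by more than $1$. The components are therefore ordered like an interval of $\Z$, and $x\prec y$ whenever the component of $x$ precedes that of $y$.

Along a shortest $\sim$-path, any two successive steps together change $u_0$ by more than $1$, so all steps have the same sign. Consequently
\begin{equation}\label{dist}
d(x,y)\le2|u_0(x)-u_0(y)|+1 .
\end{equation}
By (C1), every point has a neighbourhood on which $u_0$ is bounded.

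\begin{lemma}\label{comp}
The cut $D$ between two adjacent components $C<C'$ is live. Hence all components are clopen.
\end{lemma}

\begin{proof}
We have $\alpha(D)=D$, and $\beta(D)$ contains every $y\in C'$ with $u_0(y)<\inf u_0(C')+1$. If $C'$ has no least class, $D$ therefore has infinitely many successors, and (C2) applies. The case where $C$ has no greatest class is dual. In the remaining case $D=x^+=y^-$ for a nose $(x,y)$. All three arrows of Remark~\ref{three} involve $D$, so $D$ is live by (C4).
\end{proof}

The following objects describe one unit of the scale to be constructed.

\begin{definition}
A \emph{sweep} is a nondecreasing map $\varphi\colon(0,1)\to\Sigma$ that takes each non-live value at most once.
\end{definition}

Constant maps with a live value are sweeps, and so are strictly increasing maps. Call a pair $x<y$ \emph{dense} if there are no consecutive points $x',y'$ with $x\le x'<y'\le y$.

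\begin{lemma}\label{start}
If $x<y$ is dense, there is a strictly increasing sweep whose values are cuts between $x$ and $y$. If it is not dense, there is a live site $s$ with $x\le s\le y$.
\end{lemma}

\begin{proof}
In the first case choose a strictly increasing family $(z_r)$, indexed by $\mathbb Q\cap(0,1)$, strictly between $x$ and $y$. Put $\varphi(\theta)=\bigcup_{r<\theta}z_r^+$. The second case follows from (C3) and Remark~\ref{three}.
\end{proof}

The next lemma is the main step. It passes to the following unit without altering the units already built, which is why boundedness will not be needed.

\begin{lemma}\label{extend}
For every sweep $\varphi$ there is a sweep $\psi$ with $\varphi(\theta)\to\psi(\theta)$ for all $\theta$. Dually, there is one with $\psi(\theta)\to\varphi(\theta)$ for all $\theta$.
\end{lemma}

\begin{proof}
We define $\psi$ on each nonempty fibre $\varphi^{-1}(s)$. If the fibre is one point, choose any successor of $s$. Otherwise $s$ is live. If $s$ has a live successor, let $\psi$ take one such value on the whole fibre. If it has none, it has infinitely many successors by Lemma~\ref{live}, among them two classes $[x]<[y]$. All sites between these classes are successors of $s$, so none is live. Lemma~\ref{start} then lets us define $\psi$ on the fibre as a strictly increasing map into the successors of $s$.

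By Lemma~\ref{arrows}(b), $\psi$ is nondecreasing. Let $t$ be a non-live site. It has finitely many predecessors, by (C2) and the dual of Lemma~\ref{arrows}(a). On the fibre of each predecessor, $\psi$ takes the value $t$ at most once. Thus $\psi^{-1}(t)$ is finite. Being an interval, it has at most one point.
\end{proof}

Given a sweep $\varphi$, choose a separator $h_s$ for each live site $s$. For non-live $s$, let $h_s$ be the indicator of $\{x:x>s\}$. If $s<t$, then $h_s\ge h_t$. So the integrand in
\[
f_\varphi(x)=\int_0^1h_{\varphi(\theta)}(x)\,d\theta
\]
is monotone, and $f_\varphi$ is well defined. Moreover $x<y$ implies $f_\varphi(x)\le f_\varphi(y)$.

\begin{lemma}\label{cont}
The function $f_\varphi$ is continuous.
\end{lemma}

\begin{proof}
Let $\lambda$ be Lebesgue measure. Let $B$ be the complement in $(0,1)$ of the countably many nondegenerate fibres of $\varphi$. Since $\varphi$ is injective on $B$,
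\[
f_\varphi=\sum_{s\text{ live}}\lambda(\varphi^{-1}(s))\,h_s+g,
\qquad g(x)=\lambda\{\theta\in B:\varphi(\theta)<x\}.
\]
The series converges uniformly, so it remains to consider $g$.

Fix $x$ and $\epsilon>0$, and put $B'=\{\theta\in B:\varphi(\theta)>x\}$. If $\lambda(B')\le\epsilon$, then $g\le g(x)+\epsilon$ everywhere. Otherwise choose $\theta_0$ with $\lambda(B'\cap(0,\theta_0))=\epsilon$. Take $\theta_1<\theta_2$ in $B'\cap(0,\theta_0)$ and a point $y$ with $\varphi(\theta_1)\le y\le\varphi(\theta_2)$. Then $x<y$ and $g(y)\le g(x)+\epsilon$. So $g\le g(x)+\epsilon$ on $\{z:z\le y\}$, which is a neighbourhood of $x$ by (C1). Thus $g$ is upper semicontinuous. Lower semicontinuity is dual.
\end{proof}

An \emph{almost representation} on a component $C$ is a continuous $v\colon C\to\R$ such that
\[
x<y\Rightarrow v(x)\le v(y),\qquad
x\prec y\Rightarrow v(y)-v(x)\ge1,\qquad
y\precsim x\Rightarrow v(y)-v(x)\le1 .
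\]

\begin{proposition}\label{almost}
Let $(\varphi_n)_{n\in\Z}$ be sweeps with $\varphi_n(\theta)\to\varphi_{n+1}(\theta)$ for all $n,\theta$. Suppose that $p\le\varphi_0(\theta)\le q$ for all $\theta$, where $p,q$ lie in a component $C$. Put $f_n=f_{\varphi_n}$, with any choice of separators for each $n$. Then
\[
v=\sum_{n>0}f_n-\sum_{n\le0}(1-f_n)
\]
has only finitely many nonzero terms on each subset of $C$ where $u_0$ is bounded, and is an almost representation on $C$. For $x,y\in C$,
\begin{align}
x<y\ &\Rightarrow\ v(y)-v(x)\ge f_0(y)-f_0(x),\label{s1}\\
x\prec y\ &\Rightarrow\ v(y)-v(x)\ge1+f_1(y)-f_0(x).\label{s2}
\end{align}
\end{proposition}

\begin{proof}
Let $s\to t$, and let $h,k$ be functions chosen as above for $s,t$. If $x\prec y$, then (A2) gives $h(x)=0$ or $k(y)=1$. If $y\precsim x$, then (A1) gives $h(x)=1$ or $k(y)=0$. Integration yields
\begin{equation}\label{ineq}
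x\prec y\Rightarrow f_n(x)\le f_{n+1}(y),\qquad
y\precsim x\Rightarrow f_{n+1}(y)\le f_n(x).
\end{equation}
By \eqref{advance}, $f_1(p)=0$ and $f_{-1}(q)=1$. Apply the second inequality of \eqref{ineq} along $\sim$-paths, with repeated points allowed. We obtain $f_n(x)=0$ for $n\ge1+d(p,x)$, and $f_n(x)=1$ for $n\le-1-d(q,x)$. With \eqref{dist}, this proves the finiteness assertion. So $v$ is locally a finite sum of continuous functions.

For $x,y\in C$, shifting the index gives
\[
v(y)-v(x)=\sum_{n\in\Z}\bigl(f_n(y)-f_n(x)\bigr)
=1+\sum_{n\in\Z}\bigl(f_{n+1}(y)-f_n(x)\bigr).
\]
If $x<y$, all terms of the first sum are nonnegative. The signs of the terms of the second sum are given by \eqref{ineq}. The remaining assertions follow.
\end{proof}

\begin{theorem}[Main Theorem]\label{main}
Let $(X,\tau)$ be any topological space, and suppose that $(\prec,\le)$ has a representation. It has a continuous representation whose thick sites all belong to $F$ if and only if (C1)--(C4) hold.

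In particular, an SS-representable semiorder on a topological space has a continuous SS-representation if and only if (C1)--(C4) hold with $\le$ the main trace and $F$ the set of all sites that have a separator.
\end{theorem}

\begin{proof}
The second statement follows from the first and \eqref{clamp}. Necessity is Proposition~\ref{necessity}. We prove sufficiency.

\emph{Step 1: countably many almost representations.} Fix a component $C$. Up to equivalence it contains countably many consecutive pairs, since they give disjoint intervals $(u_0(x),u_0(y))$. The same holds for noses. Indeed, for a nose $(x,y)$ the nonempty interval $(u_0(x),u_0(y)-1)$ misses $u_0(X)$. This leaves countably many possibilities for $[x]$, and $[x]$ determines $[y]$. Choose also a countable $Q\subseteq C$ with $u_0(Q)$ dense in $u_0(C)$.

We make the following countably many initial choices.
\begin{enumerate}
\item[(i)] For each consecutive pair of classes $[x]<[y]$ in $C$, let $\varphi_0$ be constant, with the site and separator given by (C3).
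\item[(ii)] For each dense pair $x<y$ with $x,y\in Q$, let $\varphi_0$ be given by Lemma~\ref{start}. Then $f_0(x)=0$ and $f_0(y)=1$.
\item[(iii)] For each nose $(x,y)$ in $C$, up to equivalence, let $\varphi_0$ and $\varphi_1$ be constant, with the sites and separators given by (C4).
\end{enumerate}
In each case $x\le\varphi_0(\theta)\le y$. Extend the choice to a sequence $(\varphi_n)_{n\in\Z}$ by Lemma~\ref{extend}, and apply Proposition~\ref{almost}.

If there is no choice to make, $C$ is one class and we put $u_C=0$. Otherwise list the resulting almost representations as $v_1,v_2,\dots$, with repetitions if needed. Fix $o\in C$ and put
\[
u_C=\sum_{j\ge1}2^{-j}\bigl(v_j-v_j(o)\bigr).
\]
We have $|v_j(x)-v_j(o)|\le d(o,x)$. By \eqref{dist}, the series converges uniformly wherever $u_0$ is bounded. Hence $u_C$ is an almost representation.

\emph{Step 2: strictness.} Let $x<y$ in $C$. If this pair is not dense, take consecutive $x'<y'$ with $x\le x'<y'\le y$, choosing $x'=x$ if $x'\equiv x$ and $y'=y$ if $y'\equiv y$. If it is dense, take $x',y'\in Q$ with $x<x'<y'<y$; this is again a dense pair. In either case \eqref{s1} and choice (i) or (ii) give
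\[
u_C(x)\le u_C(x')<u_C(y')\le u_C(y).
\]
Now let $x\prec y$ in $C$. If $(x,y)$ is a nose, \eqref{s2} and (iii) give $u_C(y)-u_C(x)>1$. Otherwise there is $z\in C$ with $x<z\prec y$ or $x\prec z<y$, and the strict monotonicity just proved gives the same inequality. So $u_C$ is a continuous representation on $C$.

\emph{Step 3: gluing.} We have $u_C(x)\le0$ for $x<o$, and $u_C(x)\le d(o,x)$ always. If $C$ is not the last component, $u_0$ is bounded above on $C$, and then so is $u_C$ by \eqref{dist}. Dually, $u_C$ is bounded below unless $C$ is the first component. Add constants so that $\inf u_{C'}=\sup u_C+2$ for all adjacent $C<C'$. The resulting function $u$ is a representation on $X$. It is continuous by Lemma~\ref{comp}.

\emph{Step 4: thick sites.} If $F$ consists of all sites with a separator, \eqref{clamp} finishes the proof. Suppose that $F$ consists of cuts. Then no class is live, and $f_\varphi(x)=\lambda\{\theta:\varphi(\theta)<x\}$ for every sweep. So $u$ is constant on classes, and no class is thick.

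Let $D\notin F$ be a cut. It is nontrivial, and by Lemma~\ref{comp} there are $p\in D$ and $q\notin D$ in a common component. If
\[
\sup f_\varphi(D)<\theta<\inf f_\varphi(X\setminus D),
\]
then $\varphi(\theta)$ is $D$ or the greatest class of $D$. Neither is live, so there are at most two such $\theta$. Hence $\sup f_\varphi(D)=\inf f_\varphi(X\setminus D)$. For nondecreasing functions on $\{z:p\le z\le q\}$, this equality is preserved by finite sums, positive multiples, addition of constants and uniform limits. It therefore holds for $u$, and $D$ is not thick.
\end{proof}

\begin{remark}
Without compatibility, continuous representability really does involve functional separation. Let $U$ be a subset of a space $Y$. Add an isolated point $p$, and let the only strict relations be $x\prec p$ for $x\in U$. If $u$ is a continuous SS-representation, then $U=\{u<u(p)-1\}$ is a cozero set. Conversely, if $U=\{f>0\}$ with $f\colon Y\to[0,1]$ continuous, take $u=-f$ on $Y$ and $u(p)=1$. For $Y=[0,1]$ and $U=[0,\frac12)$, this gives a continuously representable semiorder whose trace is not $\tau$-continuous.
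\end{remark}

The conditions simplify when $F$ consists of cuts. Call the cut between two consecutive points a \emph{step}. Call a cut \emph{essential} if it is a step, or has infinitely many successors or predecessors, or equals $x^+$ or $y^-$ for a nose $(x,y)$. By Remark~\ref{three}, conditions (C2)--(C4) then say exactly that \emph{every essential cut is live}.

\begin{corollary}
Let $\prec$ be SS-representable, let $\le$ be its main trace, and let $\tau$ be compatible. A continuous SS-representation exists if and only if (C1) holds and every essential cut is live, where $F$ is the set of clopen cuts.
\end{corollary}

\begin{proof}
Continuous real functions are constant on classes, so the thick sites of a continuous representation are clopen cuts. Apply Theorem~\ref{main}.
\end{proof}

The next consequence supplies the passage from bounded to unbounded semiorders, for any topology.

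\begin{corollary}\label{local}
Let $\prec$ be $\tau$-continuous, with an SS-representation $u_0$ that is constant on trace classes. Suppose that its restriction to each nonempty subspace $X_N=\{|u_0|\le N\}$ has a continuous SS-representation. Then $\prec$ has one on $X$.
\end{corollary}

\begin{proof}
Let $\le$ be the main trace of $X$. In each space let $F$ consist of all sites with a separator. If $x<y$ in $X_N$, some $z$ satisfies $x\prec z\precsim y$ or $x\precsim z\prec y$, and then $z\in X_{N+1}$. So a continuous SS-representation on $X_{N+1}$ restricts to a representation of $(\prec,\le)$ on $X_N$. Thus $X_N$ satisfies (C1)--(C4).

Each $X_M$ lies in the interior of some $X_N$. Indeed, if $u_0$ is unbounded above, use the open set $\{z:z\prec b\}$ with $u_0(b)>M+1$, and argue dually below. Hence (C1) passes to $X$.

Let $s$ be a site other than a trivial cut, and choose points $a\le s\le b$. Take $N$ so large that the interior of $X_N$ contains $\{u_0(a)-1\le u_0\le u_0(b)+1\}$. Intersection with $X_N$ turns $s$ into a site $s_N$ of $X_N$. By the formulas of Lemma~\ref{arrows}(a) and their duals, it maps the successors and the predecessors of $s$ bijectively onto those of $s_N$. A separator of $s_N$ extends by $0$ and $1$ to a separator of $s$, because $X$ is covered by the interior of $X_N$ and the open sets $\{z:z\prec a\}$ and $\{z:b\prec z\}$.

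Induction on $n$ now shows that $s\in R_n$ implies that $s_N$ is right-blocked for all large $N$. The dual statement holds as well. By Remark~\ref{three}, each instance of (C2)--(C4) concerns at most four sites. It therefore follows from the same instance in $X_N$ for large $N$.
\end{proof}

We turn to the gap lemma. On a nonempty $S\subseteq\R$, use the usual order and let $x\prec y$ mean $x+1<y$. The arrows can be read off from $S$: the class of $y$ is a successor of a cut $D$ exactly when $D=S\cap(-\infty,y-1)$, and a predecessor exactly when $D=S\cap(-\infty,y+1]$.

Call a nontrivial cut $D$ \emph{one-sided} if exactly one of $\max D$ and $\min(S\setminus D)$ exists. A \emph{right obstruction} is a finite sequence of cuts $D_0,\dots,D_m$, with $m\ge0$, such that:
\begin{itemize}
\item $D_0$ is essential, and $D_{i+1}$ is the only successor of $D_i$ for $i<m$;
\item either $D_m$ is one-sided, or its successors are exactly $x^-,[x],x^+$ for some $x$ with $x^-$ and $x^+$ both one-sided.
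\end{itemize}
A \emph{left obstruction} is defined with predecessors in place of successors.

\begin{corollary}[Open Gap Lemma with a threshold]\label{gap}
Let $S\subseteq\R$ be nonempty. Consider strictly increasing maps $g\colon S\to\R$ with $x+1<y\Leftrightarrow g(x)+1<g(y)$.
\begin{enumerate}
\item[(a)] There is such a map with every gap of $g(S)$ open or closed if and only if $S$ has no right or left obstruction.
\item[(b)] There is such a map with every gap of $g(S)$ open if and only if the following hold: every essential cut is a step or trivial; and every step with finitely many successors (respectively, predecessors) has a successor (respectively, predecessor) that is a step or a trivial cut.
\end{enumerate}
\end{corollary}

\begin{proof}
Give $S$ the discrete topology, so that (C1) holds and every cut is clopen. The maps $g$ are the representations. The gaps of $g(S)$ correspond to the nontrivial thick cuts. A gap is open exactly when its cut is a step, and half-open exactly when its cut is one-sided. We apply Theorem~\ref{main} with two choices of $F$.

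(a) Let $F$ be the set of cuts that are not one-sided. An obstruction makes the essential cut $D_0$ blocked. Conversely, suppose by duality that some essential cut $D_0$ lies in $R_n$, with $n$ as small as possible. Then $R_j$ contains no step for $j<n$.

Let $D\in R_j$ be a cut, with $j\le n$, that is not one-sided. Then $j\ge1$, and $D$ has finitely many successors, all in $R_{j-1}$. None is a step or a trivial cut. A finite interval of sites containing two classes contains a step, so at most one successor is a class. If $[x]$ is one, the successors are $x^-,[x],x^+$. The two cuts are one-sided, being neither steps nor trivial. If there is no such class, $D$ has a single successor, a cut in $R_{j-1}$. Starting from $D_0$ and repeating this argument produces a right obstruction.

(b) Let $F$ consist of the steps and the trivial cuts. If all essential cuts are live, they belong to $F$, and Lemma~\ref{live} and its dual give the second condition. Conversely, the second condition shows by induction that no member of $F$ is blocked. The first then makes every essential cut live.
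\end{proof}

\begin{remark}
The second way of ending an obstruction cannot be omitted. Let
\[
S=[-3,3]\setminus\Bigl([-\tfrac54,-\tfrac34]\cup[-\tfrac14,0)\cup(0,\tfrac14]\cup[\tfrac34,\tfrac54]\Bigr).
\]
The cut at $[\frac34,\frac54]$ has infinitely many successors, and its predecessors are $0^-,[0],0^+$. It is a left obstruction, so the half-open gaps cannot be removed. As we read them, the conditions of \cite[Corollary 3.11]{Es2} test each half-open gap separately and hold for this set, with $m_l=m_r=1$. That formulation thus appears to need an additional condition. We make no such claim about \cite[Theorem 3.9]{Es2}.
\end{remark}

\section{A quantitative version of the Open Gap Lemma}\label{quant}

In this section $\prec$ is SS-representable and $\le$ is its main trace. As in \cite{Es2}, we assume that $\tau$ is compatible and that the trace is $\tau$-continuous. We assume neither boundedness nor (C2)--(C4). Put
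\[
J(u)=\sup_{x\in X}\ \inf_{V}\ \sup_{z\in V}|u(z)-u(x)|,\qquad \rho=\inf_uJ(u),
\]
where $V$ ranges over the neighbourhoods of $x$ and $u$ over the SS-representations. In the terminology of \cite{Es1,Es2}, the semiorder is $r$-continuous for every $r>\rho$ and for no $r<\rho$. It is \emph{$\epsilon$-continuous} exactly when $\rho=0$.

By compatibility, evaluating $u$ at one chosen point of each class does not increase $J(u)$. So we consider only functions with $x\le y\Rightarrow u(x)\le u(y)$. For these,
\begin{equation}\label{width}
J(u)=\sup\{w_u(D):D\text{ a cut that is not clopen}\},
\end{equation}
where $w_u(D)=\inf u(X\setminus D)-\sup u(D)$ and an empty supremum is $0$. Indeed, if $D$ is not clopen, a point on one side of it lies in the closure of the other side, so $J(u)\ge w_u(D)$. Conversely, the upward jump at $x$ is $0$ if $x^+$ is clopen. Otherwise it is at most $w_u(x^+)$, since the sets $y^-$ with $y>x$ are open. Downward jumps are dual.

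\begin{definition}
A \emph{thread} is a sequence of cuts $(D_n)_{n\in\Z}$ with $D_n\to D_{n+1}$, $\bigcap_nD_n=\emptyset$ and $\bigcup_nD_n=X$, in which no nontrivial cut is repeated. Let $\nu$ be the supremum of those $k$ for which there are $k$ threads, not necessarily distinct, such that every cut lying on two of them is clopen.
\end{definition}

Threads are nondecreasing by \eqref{advance}. If $u$ is a representation that is constant on classes, then $\{u\le\theta\}\to\{u\le\theta+1\}$ for every $\theta$. Deleting repetitions of nontrivial cuts from $(\{u\le\theta+n\})_n$ gives a thread. Thus $\nu\ge1$.

We use the following form of Menger's theorem \cite{FF}. In a finite directed graph with positive integer vertex capacities, the largest number of paths from a set $A$ to a set $B$ that respect the capacities equals the least total capacity of a vertex set meeting all such paths.

\begin{theorem}\label{jump}
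For an SS-representable semiorder with a compatible topology and a $\tau$-continuous main trace,
\[
\rho=1/\nu\qquad(\text{with }1/\infty=0).
\]
In particular, the semiorder is $\epsilon$-continuous if and only if $\nu=\infty$.
\end{theorem}

\begin{proof}
A cut that splits a component has $w_{u_0}\le1$. After translating $u_0$ on each component, we may therefore assume that $w_{u_0}\le2$ at all nontrivial cuts.

For a thread put $v(x)=\min\{n:x\in D_n\}$. By (A2), $x\prec y$ implies $v(y)-v(x)\ge1$. By (A1), $y\precsim x$ implies $v(y)-v(x)\le1$. For a nontrivial cut $D$, the value $w_v(D)$ is $1$ if $D$ lies on the thread and $0$ otherwise. Given $k$ threads as in the definition of $\nu$, and $0<\delta<1$, the function
\[
u=\delta u_0+\frac{1-\delta}{k}(v_1+\dots+v_k)
\]
is thus an SS-representation. The quantity $w$ is additive on nondecreasing functions, so \eqref{width} gives $J(u)\le2\delta+1/k$. Hence $\rho\le1/\nu$.

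For the reverse inequality, suppose that $J=J(u)<1/k$ for some representation $u$ and some integer $k\ge1$. We show that $\nu\ge k+1$. Choose an integer $M$ with $k(MJ+1)<M$, and put $K_m=\{u\le m/M\}$ for $m\in\Z$.

For a cut $D$ that is not clopen, $\{m:K_m=D\}$ is an interval of at most $MJ+1$ integers, by \eqref{width}. Call the nonempty intervals of this form \emph{bad blocks}, and make each remaining integer a block by itself. For every $m$, draw an edge from the block of $m$ to the block of $m+M$. Blocks have fewer than $M$ elements. So the graph is locally finite, and each edge moves upward by a bounded amount.

The residue classes modulo $M$ give $M$ two-way infinite paths. Any $k$ bad blocks meet at most $k(MJ+1)<M$ of them. Give capacity $1$ to the bad blocks and $k+1$ to the others. For $N\ge M$, apply Menger's theorem to the blocks meeting $[-N-M,N+M]$. Take for $A$ and $B$ those meeting $[-N-M,-N]$ and $[N,N+M]$, respectively. No set of capacity at most $k$ meets all paths from $A$ to $B$. We obtain $k+1$ such paths, no two of which share a bad block.

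Each of these paths visits one of the finitely many blocks meeting $[0,M)$. Index it so that this happens at time $0$. Let $N\to\infty$. Local finiteness and a diagonal argument give $k+1$ two-way infinite paths, no two sharing a bad block. Replace each block by its cut $K_m$, and delete repetitions of nontrivial cuts. Since $K_m\to K_{m+M}$, the results are threads, and any cut on two of them is clopen. Thus $\nu\ge k+1$.
\end{proof}

In the two examples below, $S$ is a locally finite union of intervals $[a,b)$ of length greater than $2$. It carries the relation $x+1<y$ and its own order topology. Each $x\in S$ has $x+1$ or $x-1$ in the same interval $[a,b)$, so the main trace is the usual order. The space is connected, so no nontrivial cut is clopen.

For a cut put $P(D)=[\sup D,\inf(S\setminus D)]$, in the extended real line. If $D$ is nontrivial and does not correspond to a gap, then $P(D)$ is one point of $S$, which we call its \emph{position}. By (A1) and (A2), $D\to D'$ implies that $P(D)+1$ meets $P(D')$.

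\begin{example}
Every value $1/k$ occurs for a bounded semiorder. Let
\[
S=[0,3k+4)\setminus\bigcup_{j=1}^k\Bigl[3j+\frac{j-1}k,\ 3j+\frac jk\Bigr).
\]
The inclusion in $\R$ has $J=1/k$. A thread avoiding all $k$ gap cuts would have positions increasing by $1$, from a value at most $1$ to a value at least $3k+3$. The gaps cover $\R/\Z$, so one position would lie in a gap, which is impossible. Hence $\nu\le k$ and $\rho=1/k$.
\end{example}

\begin{example}\label{nonlocal}
Let
\[
S=[0,\infty)\setminus\bigcup_{j\ge1}[4j,\ 4j+1-2^{-j}).
\]
On $S\cap[0,4j+4)$, the threads $(\{x:x\le\theta+n\})_n$ with $1-2^{-j}<\theta<1$ share no nontrivial cut. So each of these bounded pieces has $\rho=0$.

On $S$ itself every thread visits a gap cut, since every coset of $\Z$ meets all sufficiently late gaps. After the $j$th gap cut, the next position lies in $[4j+1,4j+2-2^{-j}]$. Three arrows later the thread reaches the $(j+1)$st gap cut. Any two threads therefore share a gap cut, so $\nu=1$ and $\rho=1$.
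\end{example}

\section{Concluding remarks}

Together with the characterization of SS-representability in \cite{CI}, Theorem~\ref{main} describes all semiorders on topological spaces that have a continuous SS-representation. Apart from (C1), the topology enters only through separators of individual sites, and each failure is located at finitely many sites.

Continuity and $\epsilon$-continuity behave differently at infinity. For a representable $\tau$-continuous semiorder, continuous representability is decided by the bounded pieces (Corollary~\ref{local}). By Example~\ref{nonlocal}, $\epsilon$-continuity is not. We have proved the formula $\rho=1/\nu$ only for compatible topologies with a continuous trace, and we leave the value of $\rho$ for other topologies open.

\end{document}
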